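# A Short Proof That Compact Sets of Stabilizable Discrete-Time Linear Systems Are Robustly Stabilizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Shakouri, Heidema, and van Waarde on discrete-time linear systems. The theorem says that one dynamic state-feedback can stabilize a compact set of systems, with a uniform exponential rate below $\alpha\in(0,1]$, exactly when each member can be stabilized at a rate below $\alpha$. Our controller assigns finitely many linear gains, in cyclic order, to concentric shells that shrink at a fixed rate. Its state is a scalar that ignores the measurements. The proof needs no Lyapunov functions, online tests, or counting of switches. For the same sets of systems, the argument also gives input-to-state stability under additive process noise.

**Index Terms.** Robust stabilization, simultaneous stabilization, nonlinear feedback, periodic feedback.

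## I. Introduction

Robust stabilization asks for one controller that works for every plant in a prescribed family. A classical approach looks for a linear gain and a quadratic Lyapunov function shared by all the plants [1]. Such a pair need not exist, and even two scalar plants can defeat every linear time-invariant controller [2], [3].

Nonlinear dynamic feedback has no such obstruction. Shakouri, Heidema, and van Waarde [2, Thm. 9] proved that it exponentially stabilizes every compact set of stabilizable discrete-time systems, and they characterized the attainable rates. Like the continuous-time construction of Fu and Barmish [4], their controller searches a finite list for a suitable gain. The list comes from a theory of quadratic stabilizability and its radius [2, Lems. 5, 7, 8(c), and 10]. A supervisor tests a Lyapunov inequality online and changes the gain when the test fails. The analysis bounds the number of changes and chains together the estimates on the intervals between them [2, App. D].

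A different idea appears in the continuous-time work of Ho-Mock-Qai and Dayawansa [5], [6]. They stabilize any finite family of stabilizable linear systems exponentially by a time-varying interpolation of the individual feedback laws. We owe to them the idea of letting the laws take turns on nested neighborhoods of the origin that shrink with time. In discrete time, a trajectory can jump across the boundary of such a neighborhood. We observe that a sufficiently wide Euclidean shell absorbs both this jump and the transient that follows. This makes Lyapunov functions and interpolation unnecessary. It also gives constants that are uniform over a compact family and over all initial controller states, as the theorem of [2] requires.

For compact sets of stabilizable discrete-time systems with full state measurement, the paper makes two contributions:

1. We prove [2, Thm. 9] in full (see Theorem 4). Sufficiency follows from a finite subcover (Lemma 5) and one inequality at a first exit time (Theorem 6). The controller does not search for a gain, and its state serves only as a clock.
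2. We show that the same construction gives input-to-state stability with respect to additive process noise (see Proposition 9). This topic is proposed for future work in [2].

The separate counterexamples for static and linear controllers [2, Thms. 15 and 18] already have brief proofs, and we do not reprove them.

Section II collects notation and two textbook facts, and Section III states the problem. Section IV contains the entire proof. Section V treats noise, Section VI works out an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb{Z}_+=\{0,1,\ldots\}$ and $\mathbb{N}=\{1,2,\ldots\}$. Vectors carry the Euclidean norm, matrices carry the induced norm, and $v^*$ is the conjugate transpose of $v$. For $j\in\mathbb{Z}$ and $q\in\mathbb{N}$, the remainder $j \bmod q$ lies in $\{0,\ldots,q-1\}$. A square matrix is *Schur* if all its eigenvalues have modulus less than one.

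### B. Two classical facts

We use the following facts from linear algebra and linear systems theory.

- **(F1)** If $F$ is Schur, then $F^t\to0$ as $t\to\infty$ [7, Thm. 5.6.12].
- **(F2)** (Hautus test [8, Thm. 3.32].) Let $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$. If no real $K$ makes $A+BK$ Schur, then $v^*A=\lambda v^*$ and $v^*B=0$ for some nonzero $v\in\mathbb{C}^n$ and some $\lambda\in\mathbb{C}$ with $|\lambda|\ge1$.

## III. Problem Formulation

We adopt the setting and terminology of [2]. The plant is

$$x(t+1)=Ax(t)+Bu(t),\qquad t\in\mathbb{Z}_+, \tag{1}$$

with $x(t)\in\mathbb{R}^n$ and $u(t)\in\mathbb{R}^m$. All that is known about $(A,B)$ is that it lies in a given nonempty set $\Sigma_{\rm pk}\subset\mathbb{R}^{n\times n}\times\mathbb{R}^{n\times m}$. A *controller* consists of a dimension $p\in\mathbb{N}$ and maps $f:\mathbb{R}^n\times\mathbb{R}^p\to\mathbb{R}^p$ and $g:\mathbb{R}^n\times\mathbb{R}^p\to\mathbb{R}^m$, not necessarily continuous. It acts by

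$$z(t+1)=f(x(t),z(t)),\qquad u(t)=g(x(t),z(t)). \tag{2}$$

We denote the initial states by $x_0$ and $z_0$, and consider three closed-loop properties.

- **(P1)** For each $(A,B)\in\Sigma_{\rm pk}$, we have $x(t)\to0$ for all $x_0$ and $z_0$. In addition, for each such system and each $\varepsilon>0$, there is $\delta>0$ such that $\|x_0\|\le\delta$ implies $\|x(t)\|\le\varepsilon$ for all $t$ and $z_0$.
- **(P2)** The sequence $z(t)$ is bounded for each $(A,B)\in\Sigma_{\rm pk}$, $x_0$, and $z_0$.
- **(P3)** There are constants $c\ge1$ and $\eta\in[0,\alpha)$ such that $\|x(t)\|\le c\eta^t\|x_0\|$ for all $(A,B)\in\Sigma_{\rm pk}$, $x_0$, $z_0$, and $t$.

Here and below, $\alpha\in(0,1]$ is a prescribed bound on the rate.

**Definition 1.** The set $\Sigma_{\rm pk}$ *enables robust stabilization* if some controller satisfies (P1) and (P2).

**Definition 2.** The set $\Sigma_{\rm pk}$ *enables robust $\alpha$-exponential stabilization* if some controller satisfies (P2) and (P3). The prefix $\alpha$ is dropped when $\alpha=1$.

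The corresponding notion for one known plant is the following.

**Definition 3.** A pair $(A,B)$ is *$\alpha$-stabilizable* if $(A+BK)/\alpha$ is Schur for some $K\in\mathbb{R}^{m\times n}$. These pairs form the set $\Sigma_{\rm stab}(\alpha)$, and $\Sigma_{\rm stab}:=\Sigma_{\rm stab}(1)$.

**Problem 1.** Determine which compact sets satisfy Definitions 1 and 2, and construct a controller for each set that does.

## IV. Nonlinear Feedback on Shrinking Shells

The first part of Problem 1 is answered by the main theorem of [2].

**Theorem 4** ([2, Thm. 9]). *Let $\alpha\in(0,1]$. A compact set $\Sigma_{\rm pk}$ enables robust $\alpha$-exponential stabilization if and only if $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$. Furthermore, for compact $\Sigma_{\rm pk}$, these three conditions are equivalent:*

- *(a) $\Sigma_{\rm pk}$ enables robust stabilization;*
- *(b) $\Sigma_{\rm pk}$ enables robust exponential stabilization;*
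- *(c) $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}$.*

We will deduce this from the construction in Theorem 6. As in [2] and [4], the first step is to reduce to finitely many gains. We need only a bound on matrix powers.

**Lemma 5.** *Let $\alpha\in(0,1]$ and let $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ be compact. There exist $\eta\in(0,\alpha)$, $M>1$, $q\in\mathbb{N}$, and gains $K_0,\ldots,K_{q-1}$ such that, for each $(A,B)\in\Sigma_{\rm pk}$, the matrices $F_i:=(A+BK_i)/\eta$ satisfy:*

- *(a) $\|F_i\|\le M$ for every $i$;*
- *(b) there is an index $k$ such that $\|F_k^t\|\le M$ for every $t\in\mathbb{Z}_+$.*

*Proof.* For each $(A,B)\in\Sigma_{\rm pk}$, there are $K$ and $\theta\in(0,\alpha)$ such that $(A+BK)/\theta$ is Schur. By (F1), some $N\in\mathbb{N}$ satisfies

$$\|(A+BK)^N\|<\theta^N.$$

For a fixed triple $(K,\theta,N)$, this inequality defines an open set of pairs $(A,B)$. Finitely many of these sets cover $\Sigma_{\rm pk}$. Call their triples $(K_i,\theta_i,N_i)$, $0\le i<q$, and put $\eta:=\max_i\theta_i$.

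Since $\Sigma_{\rm pk}$ is bounded, some $\mu>1$ bounds every $\|F_i\|$ on $\Sigma_{\rm pk}$. Then (a) holds with $M:=\max_i\mu^{N_i}$. Each system has an index $k$ with $\|F_k^{N_k}\|\le1$, so $\|F_k^t\|\le\mu^{\,t\bmod N_k}\le M$. This is (b). ∎

Fix any $b\ge M^2$. Assign the gains cyclically to concentric shells by setting $\mathcal{K}(0):=K_0$ and

$$\mathcal{K}(y):=K_{j\bmod q}\quad\text{if}\quad b^j\le\|y\|<b^{j+1},\quad j\in\mathbb{Z}. \tag{3}$$

The controller has $p=1$. For $z\ne0$, it is

$$f(x,z):=\eta z,\qquad g(x,z):=\mathcal{K}(x/z)\,x. \tag{4}$$

The value $z=0$ is treated as $z=1$, that is, $f(x,0):=f(x,1)$ and $g(x,0):=g(x,1)$.

**Theorem 6.** *Let $\alpha\in(0,1]$ and let $\Sigma_{\rm pk}\subset\Sigma_{\rm stab}(\alpha)$ be compact. Take $\eta$, $M$, and $K_0,\ldots,K_{q-1}$ as in Lemma 5, and let $b\ge M^2$. Then the controller (4) satisfies (P2) and (P3), with rate $\eta$ and $c=b^{q+1}$.*

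*Proof.* By the convention at zero, we may assume $z_0\neq0$. Then $z(t)=\eta^tz_0$, which gives (P2). If $x_0=0$, then $x(t)=0$ for all $t$, so assume $x_0\ne0$.

Fix $(A,B)\in\Sigma_{\rm pk}$, and take $k$ from Lemma 5(b). The scaled state $y(t):=x(t)/z(t)$ obeys

$$y(t+1)=\eta^{-1}\big(A+B\mathcal{K}(y(t))\big)y(t). \tag{5}$$

Let $R$ be the smallest of the numbers $b^{k+\ell q}$, $\ell\in\mathbb{Z}$, that exceeds $\|y(0)\|$. Then

$$\|y(0)\|<R\le b^q\|y(0)\|,$$

and $\mathcal{K}(y)=K_k$ on the shell $R\le\|y\|<bR$.

We claim that $\|y(t)\|<bR$ for all $t$. If not, let $t$ be the first time with $\|y(t)\|\ge bR$, and let $s$ be the last time before $t$ with $\|y(s)\|<R$. At all times strictly between $s$ and $t$, the scaled state is in the shell, so the gain is $K_k$. Writing $K_i$ for the gain used at time $s$, we get

$$\|y(t)\|=\|F_k^{\,t-s-1}F_i\,y(s)\|\le M^2\|y(s)\|<bR, \tag{6}$$

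a contradiction. Hence $\|y(t)\|\le b^{q+1}\|y(0)\|$ for all $t$. Multiplying by $|z(t)|=\eta^t|z_0|$ gives $\|x(t)\|\le b^{q+1}\eta^t\|x_0\|$. ∎

It remains to add the usual argument about uncontrollable modes, which is also the one used in [2].

*Proof of Theorem 4.* Theorem 6 gives the "if" part of the first assertion. With $\alpha=1$, it gives (c)⇒(b). Property (P3) implies (P1), with $\delta=\varepsilon/c$, so (b)⇒(a).

Now suppose that some $(A,B)\in\Sigma_{\rm pk}$ is not $\alpha$-stabilizable. Applying (F2) to $(A/\alpha,B/\alpha)$ gives $v\ne0$ and $|\lambda|\ge\alpha$ with $v^*A=\lambda v^*$ and $v^*B=0$. Let $x_0$ be a standard basis vector with $v^*x_0\ne0$. Whatever the input, $v^*x(t)=\lambda^tv^*x_0$, so $\alpha^{-t}x(t)$ does not tend to zero. This excludes (P3) and proves the "only if" part. For $\alpha=1$, it also excludes (P1), which proves (a)⇒(c). ∎

This settles Problem 1. The mechanism is that each plant has its own set of shells that the scaled state cannot cross outward. Every $q$th shell is of this kind, so one of them lies within a fixed factor of the initial state. In the original coordinates, that shell contracts at rate $\eta$ and forces the state to the origin. The controller never needs to know which shell it is. The gain may change arbitrarily often on the inner shells without affecting (6).

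**Remark 7.** The controller state can be replaced by periodic time dependence. Choose $b=\eta^{-L}\ge M^2$ with $L\in\mathbb{N}$, and take $z_0=1$. Then (4) becomes the memoryless law

$$u(t)=\mathcal{K}(\eta^{-t}x(t))\,x(t).$$

Since $\mathcal{K}(b^qy)=\mathcal{K}(y)$, this law has period $qL$. The time dependence cannot be dropped in general [2, Thm. 15]. That one controller state is enough was already noted in [2, Rem. 13], where two states are encoded in one number.

**Remark 8.** As in [2], the feedback is in general discontinuous, and the bound on the overshoot is exponential in $q$. We do not claim better transients. The supervisor of [2] eventually keeps one gain and rules out some models along the way. Theorem 4 requires neither feature, and giving them up is what shortens the proof.

## V. Process Noise

Consider now the plant

$$x(t+1)=Ax(t)+Bu(t)+w(t), \tag{7}$$

where $w:\mathbb{Z}_+\to\mathbb{R}^n$ is arbitrary. Noise does not affect the state of (4), so it is enough to widen the shells slightly.

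**Proposition 9.** *In the setting of Theorem 6, let $b\ge M^2+M$. For all $(A,B)\in\Sigma_{\rm pk}$, $x_0$, $z_0$, $w$, and $T\in\mathbb{Z}_+$, the closed loop formed by (7) and (4) satisfies*

$$\|x(T)\|\le b^{q+1}\Big(\eta^T\|x_0\|+\sum_{r=0}^{T-1}\eta^{T-1-r}\|w(r)\|\Big). \tag{8}$$

The proof is in the Appendix. In particular, the closed loop is input-to-state stable from $w$ to $x$, uniformly in the plant and in $z_0$, with gain at most $b^{q+1}/(1-\eta)$. Miller [9] obtained convolution bounds of this type for pole-placement adaptive control over convex compact parameter sets, using a parameter estimator.

## VI. Example

Let $n=m=1$, $\alpha=1$, and

$$\Sigma_{\rm pk}=\{(0,\beta):|\beta|\le1\}\cup\{(2,1),(2,-1)\}.$$

This is the union of the scalar counterexamples in the proofs of [2, Lem. 16 and Thm. 18]. Hence neither static nor linear dynamic time-invariant feedback stabilizes it.

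Take $K_0=0$, $K_1=-2$, $K_2=2$, and $\eta=1/2$. Every plant has $|F_i|\le8$ for all $i$ and $F_k=0$ for some $k$. We may therefore use $M=8$ and $b=64$. With $z_0=1$, the input for $x(t)\ne0$ is

$$u(t)=K_{j(t)\bmod3}\,x(t),\qquad j(t)=\Big\lfloor\frac{t+\log_2|x(t)|}{6}\Big\rfloor.$$

For the plant $(2,-1)$ and $x_0=1$, the trajectory is $1,2,4,8,32,128,0$. It crosses the shells carrying $K_0$ and $K_1$, and is stopped by the one carrying $K_2$.

The plant $(0,-1/2)$ with $x_0=64$ shows why the shells must move. If $z$ were frozen at $1$, the state would stay at $64$ forever. Under (4), a shell carrying $K_0$ reaches the state at $t=12$, and $x(13)=0$.

## VII. Conclusion

We have reproved the characterization in [2] of the compact sets of discrete-time linear systems that enable robust stabilization, including stabilization at a prescribed rate. A finite list of gains and a clock suffice, and the closed-loop analysis reduces to inequality (6). With one more term, the same inequality handles additive process noise.

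We have made no attempt to optimize the overshoot or the period in Remark 7. Their smallest possible values for a given set of systems remain to be determined.

## Appendix: Proof of Proposition 9

As before, assume $z_0\ne0$, put $y(t):=x(t)/z(t)$, and take $k$ from Lemma 5(b). Equation (5) now has the additional term $d(t):=w(t)/z(t+1)$ on its right-hand side. Fix $T$ and set

$$D:=\|y(0)\|+\sum_{r=0}^{T-1}\|d(r)\|.$$

If $D=0$, then $x(T)=0$ and (8) holds. Otherwise, choose $R=b^{k+\ell q}$, $\ell\in\mathbb{Z}$, with $D<R\le b^qD$.

Suppose that $\|y(t)\|\ge bR$ for some $t\le T$, and take the first such $t$. Since $\|y(0)\|<R$, there is a last time $s<t$ with $\|y(s)\|<R$. The gain is $K_k$ at all times strictly between $s$ and $t$. Thus, for some $i$,

$$y(t)=F_k^{\,t-s-1}F_i\,y(s)+\sum_{r=s}^{t-1}F_k^{\,t-1-r}d(r).$$

Lemma 5 gives $\|y(t)\|\le M^2R+MD<bR$, a contradiction. Therefore $\|y(T)\|<bR\le b^{q+1}D$. Multiplying by $|z(T)|=\eta^T|z_0|$ gives (8). ∎
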